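# SMALL P-VALUES FROM HALF-SAMPLING OF HIGH DIMENSIONAL GAUSSIAN VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a half-sampling p-value can be and still be accurate. We answer this for the quadratic test of the mean of $n$ Gaussian vectors, with all balanced splits used and with arbitrary dimension and covariance matrix. The ratio of actual to nominal size tends to one, uniformly over levels above $\alpha_n$, if and only if an explicit spectral index $\beta_n(\alpha_n)$ tends to zero. Suppose instead that the index has a finite positive limit $\beta$, to which each eigenvalue contributes negligibly. For $\beta<1$ the ratio at level $\alpha_n$ then tends to $(1-\beta)^{-1/2}$, multiplied by an explicit correction for the U-statistic form of the test. For $\beta\ge1$ it diverges. With identity covariance and dimension much larger than $n$, the transition is at $\log(1/\alpha)\sim n/4$. No nonnegative unbiased estimator of the null tail of the squared sample mean, computed from the residuals, has a wider range of accuracy.

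*AMS 2000 subject classifications:* Primary 62G09; secondary 62H15, 60F10.

*Keywords and phrases:* half-sampling, jackknife, relative error, phase transition, spiked model.

## 1. Introduction.

Quadratic statistics are widely used to test hypotheses about high dimensional means and covariances. Their null distributions depend on a spectrum that is hard to estimate, so they are often calibrated by resampling. Xu, Zhang and Wu (2014) used subsampling for this purpose. Building on the delete-$d$ jackknife of Wu (1990), Han and Wu (2020) proposed half-sampling, which compares the two halves of a balanced split of the data. They motivated it by a Gaussian mean problem, in which the rows of a Hadamard matrix produce independent copies of the null statistic. They then proved consistency for covariance tests by reducing them to that problem.

**1.1. *Small p-values.*** In genomics, the levels of interest are very small. The colorectal cancer analysis of Han and Wu (2020, Table 9) reports half-sampling p-values of $10^{-5}$ from 32 subjects. A Hadamard matrix supplies only $n-1$ copies of the statistic. Half-sampling supplies exponentially many, but they are all functions of the same residuals. How far into the tail do these dependent copies reach?

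The available results do not settle this, even for Gaussian data. Theorem 2.2 of Han and Wu (2020) bounds the absolute error by a negative power of $n$. Arlot, Blanchard and Roquain (2010) obtained valid resampled thresholds for Gaussian means by adding remainder terms. For the related balanced permutations, Southworth, Kim and Owen (2009) showed that small p-values can be strongly anti-conservative. Barber and Ramdas (2026) bounded the size of balanced permutation tests by essentially $2\alpha$, but such a bound needs an additive allowance, since the p-value can be zero. Relative errors have been studied for other problems: saddlepoint approximations to resampling p-values in Niu et al. (2024), and maxima of studentized U-statistics in Wu et al. (2026).

For the Gaussian problem we give a necessary and sufficient condition for vanishing relative error, valid for every spectrum. It always holds when $\log(1/\alpha)=o(\sqrt n)$, and it requires $\log(1/\alpha)=o(n)$. Both ranges are attained, the wider one in high dimension. When no eigenvalue dominates the index, we also find the exact size inflation and the point at which it diverges. Finally, we show that the range of half-sampling is the widest possible among nonnegative unbiased estimators based on residuals.

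**1.2. *Spiked models.*** The proofs compare the resampled tail probability, divided by its mean, with the likelihood ratio of a rank one spiked Gaussian matrix. That likelihood ratio is the partition function of a spin glass. Lognormal limits for such quantities were found by Aizenman, Lebowitz and Ruelle (1987), Onatski, Moreira and Hallin (2013) and El Alaoui and Jordan (2018); see also Choo and Lee (2026). The constant $(1-\beta)^{-1/2}$ is the inverse moment of the lognormal law in this literature. For identity covariance, $\beta=1$ is the familiar spectral threshold.

Our main work is to transfer this picture to a sharp tail count under an arbitrary spectrum, and to control the lower tail of the resampled quantile. We borrow three devices: the conditional second moment method (see Perry et al. (2018)), the convexity argument of Talagrand (2003) for lower tails of partition functions, and the scaling equation for size-biased laws studied by Pakes (1996).

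**1.3. *Organization of the paper.*** Section 2 gives the results on the size of the half-sampling test. Section 3 compares it with other estimators of the null distribution. The main results are proved in Appendix A, using lemmas proved in Appendix B.

**1.4. *Notation.*** We write $|\cdot|$ and $|\cdot|_F$ for the Euclidean and Frobenius norms, $x_+=\max(x,0)$, and $\Rightarrow$ for weak convergence. Positive constants $c,C$ do not depend on $n$ and may change between lines. Limits are taken as $n\to\infty$ through even integers. Put
$$\Lambda(\beta)=(1-\beta)^{-1/2}\quad(0\le\beta<1),\qquad \Lambda(\beta)=\infty\quad(\beta\ge1).$$

## 2. Size of the Half-sampling Test.

**2.1. *Overview.*** Let $Y_1,\dots,Y_n$ be i.i.d. $N(\mu,\Gamma)$ in $\mathbb R^d$, with $n=2m$. The eigenvalues of $\Gamma$ are $\lambda_1\ge\dots\ge\lambda_d>0$. Both $d$ and $\Gamma$ may depend on $n$ in any way. We test $\mu=0$, and probabilities are computed under this hypothesis.

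Define
$$Q_0=n|\bar Y|^2,\qquad Q(u)=\Big|\sum_iu_iY_i\Big|^2,\qquad u_B=n^{-1/2}(\mathbf 1_B-\mathbf 1_{B^c}),$$
where $B\subset\{1,\dots,n\}$ has $m$ elements. Let $\nu$ be the uniform distribution on the vectors $u_B$. Each $Q(u_B)$ has the law of $Q_0$, and the collection of them is independent of $Q_0$.

The Gaussian analogs of the test statistic and the half-sample statistic of Han and Wu (2020, proof of Theorem 2.2) are
$$T_n=\frac1{n-1}\sum_{i\ne l}Y_i^TY_l,\qquad
T_B=\frac{\sum_{i\ne l\in B}Y_i^TY_l+\sum_{i\ne l\in B^c}Y_i^TY_l}{2(m-1)}-\frac1m\sum_{i\in B,\,l\in B^c}Y_i^TY_l .$$
With $\hat\Gamma$ the unbiased sample covariance matrix, expanding the squares gives
$$T_n=Q_0-\operatorname{tr}\hat\Gamma,\qquad T_B=\frac{n-1}{n-2}\{Q(u_B)-\operatorname{tr}\hat\Gamma\}.\tag{2.1}$$
We study the plain p-value and the U-statistic p-value,
$$\hat P_0=\nu\{Q(u_B)\ge Q_0\},\qquad \hat P_1=\nu\{T_B\ge T_n\},$$
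through their sizes $\pi_j(\alpha)=\mathsf P(\hat P_j\le\alpha)$, $j=0,1$.

Let $L=\log(1/\alpha)$ and $\psi(a)=a-\log(1+a)$. There is a unique $\theta\in(0,1/\lambda_1)$ such that
$$\sum_k\psi(a_k)=2L,\qquad\text{where } a_k=\frac{\theta\lambda_k}{1-\theta\lambda_k}.\tag{2.2}$$
Set
$$V=\sum_ka_k^2,\qquad \beta_n(\alpha)=\frac Vn,\qquad \gamma_n(\alpha)=\frac1n\sum_k\frac{a_k^2}{1+a_k}.$$
The index $\beta_n(\alpha)$ is continuous in $\alpha$ and decreases from $\infty$ to $0$. Since $a^2/(1+a)\le2\psi(a)\le a^2$, we have $4L\le V\le4L(1+\sqrt V)$. Hence
$$4L\le n\beta_n(\alpha)\le8L+16L^2.\tag{2.3}$$

**2.2. *Asymptotic properties.*** The first theorem needs no condition on $d$ or $\Gamma$.

**THEOREM 2.1.** *Let $\alpha_n\in(0,1)$ and $j\in\{0,1\}$. In the Gaussian model of Section 2.1,*
$$\sup_{\alpha_n\le\alpha<1}\Big|\frac{\pi_j(\alpha)}\alpha-1\Big|\to0\quad\text{if and only if}\quad\beta_n(\alpha_n)\to0 .$$

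To describe the size beyond this range, we require each eigenvalue to make a negligible contribution to the index.

**ASSUMPTION 2.1.** *The level $\alpha=\alpha_n$ tends to zero, and at this level $a_1^2/n\to0$, $\beta_n\to\beta<\infty$ and $\gamma_n\to\gamma$.*

Necessarily $0\le\gamma\le\beta$. The condition on $a_1$ is automatic when $\beta=0$.

**THEOREM 2.2.** *In the Gaussian model, under Assumption 2.1,*
$$\frac{\pi_0(\alpha_n)}{\alpha_n}\to\Lambda(\beta),\qquad \frac{\pi_1(\alpha_n)}{\alpha_n}\to e^{-\gamma/2}\Lambda(\beta).\tag{2.4}$$

Both limits exceed one whenever $\beta>0$, because $\Lambda(\beta)>e^{\beta/2}$. Beyond the transition, the inflation can be exponentially large.

**PROPOSITION 2.1.** *Suppose $\Gamma=I_d$, $d/n\to c_0\in(0,\infty)$ and $\beta_n(\alpha_n)\to\beta\in(1,\infty)$. Then $\pi_j(\alpha_n)\ge e^{cn}\alpha_n$ for some $c>0$, all large $n$ and $j=0,1$.*

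**EXAMPLE 2.1.** Let $\Gamma=I_d$. Then $V\asymp L+L^2/d$, so the condition of Theorem 2.1 is
$$\log(1/\alpha_n)=o\big(\min\{n,\sqrt{nd}\}\big).$$
If $d\to\infty$ and $\beta_n$ is bounded, then $a_1^2/n=\beta_n/d\to0$. The transition in (2.4) is at $L=(d/2)\psi(\sqrt{n/d})$. This is asymptotic to $\sqrt{nd}/2$ when $d/n\to0$, and to $n/4$ when $d/n\to\infty$.

In the latter case, at level $\alpha_n=e^{-\beta n/4}$ with $0<\beta<1$,
$$\frac{\pi_0(\alpha_n)}{\alpha_n}\to\frac1{\sqrt{1-\beta}},\qquad\frac{\pi_1(\alpha_n)}{\alpha_n}\to\frac{e^{-\beta/2}}{\sqrt{1-\beta}}=1+\frac{\beta^2}4+\cdots .$$
Thus the U-statistic form removes the first order inflation. At $\beta=1/2$ the two limits are about $1.41$ and $1.10$. □

**EXAMPLE 2.2.** Let $\Gamma=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda\to\infty$. Suppose that $r=d/\lambda^2$ satisfies $r/\sqrt n\to\infty$ and $r/n\to0$. Then $\operatorname{tr}(\Gamma^4)/\operatorname{tr}^2(\Gamma^2)\to0$, so the large eigenvalue has no effect on the central limit theorem. By (2.2),
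$$L=\psi(a_1)/2+\{1+o(1)\}\,r(\theta\lambda)^2/4 .$$
Fix $\varepsilon\in(0,1)$. If $L\le(1-\varepsilon)r/4$, then $a_1=O(1)$ and $\beta_n\to0$. If $L\ge(1+\varepsilon)r/4$, then $a_1\ge cr$ and $\beta_n\to\infty$. The large eigenvalue therefore determines the range of accuracy. □

**REMARK 2.1.** The model contains an exact covariance problem. Let $X_{(1)}$ be a fair $\pm1$ label, and let $X_{(2)}$ be $N(X_{(1)}\mu,\Gamma)$ given $X_{(1)}$. Both means are known to be zero, the cross-covariance is $\mu$, and $X_{(1)}X_{(2)}\sim N(\mu,\Gamma)$. In general covariance problems the products of coordinates are not Gaussian. The approximation of Han and Wu (2020) has additive error, so it does not carry our theorems over to them, and we make no claim for that case. □

## 3. Comparison with Other Unbiased Estimators.

Half-sampling estimates $H(q)=\mathsf P(Q_0\ge q)$ without bias from the residuals. The same is true when $\nu$ is replaced by any fixed distribution on the unit vectors orthogonal to $\mathbf 1$. This includes the Hadamard scheme and the subsampling of Xu, Zhang and Wu (2014) with any subsample size.

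More generally, let $\check H(q)\ge0$ be a measurable function of $q$, of the residuals $(Y_i-\bar Y)_{i\le n}$ and of independent random numbers. Call it *unbiased* if $\mathsf E\check H(q)=H(q)$ for every $q$ and every positive definite $\Gamma$. Define its size and its average inflation by
$$\check\pi(\alpha)=\mathsf P\{\check H(Q_0)\le\alpha\},\qquad \check I(\alpha)=\frac2{\alpha^2}\int_0^\alpha\check\pi(w)\,dw .$$
A uniformly distributed p-value has average inflation one.

**THEOREM 3.1.** *In the Gaussian model, let $\check H$ be any sequence of unbiased estimators.*

*(i) If $\sup_{\alpha_n\le\alpha<1}|\check\pi(\alpha)/\alpha-1|\to0$, then $\beta_n(\alpha_n)\to0$.*

*(ii) Under Assumption 2.1, $\liminf\check I(\alpha_n)\ge\Lambda(\beta)$. For the half-sampling p-value $\hat P_0$, the average inflation tends to $\Lambda(\beta)$.*

**REMARK 3.1.** No choice of subsample size or contrast design can therefore extend the range in Theorem 2.1. Part (ii) does not cover $\hat P_1$, since $T_B$ does not have exactly the law of $T_n$. The theorem also leaves room for exact tests, such as the one that flips the signs of the uncentered data independently. The reference distribution of that test depends on $\mu$, whereas one computed from residuals does not. □

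## APPENDIX A: PROOFS OF THE MAIN RESULTS

**A.1. Preliminaries.** After a rotation, $Y_{ik}=\lambda_k^{1/2}G_{ik}$, where $G$ is an $n\times d$ standard Gaussian matrix. Put
$$x_k=\frac{a_k}{1+a_k}=\theta\lambda_k,\qquad A=\operatorname{diag}(a_k),\qquad S(y)=\sum_k(x_ky_k^2-a_k).$$
Write $S_u=S(G^Tu)=\theta Q(u)-\sum a_k$ and $S_0=\theta Q_0-\sum a_k$.

Let $y\sim N(0,I_d)$ under $\mathsf P$. Under $\tilde{\mathsf P}$, let $y$ be the sum of $v\sim N(0,A)$ and an independent standard Gaussian vector. The likelihood ratio of $y$ is
$$\ell(y)=\mathsf E_v\exp(v^Ty-|v|^2/2)=\alpha^{-1}e^{S(y)/2}.\tag{A.1}$$
Under $\tilde{\mathsf P}$ the variables $z_k=y_k/\sqrt{1+a_k}$ are i.i.d. $N(0,1)$, and $S=\sum a_k(z_k^2-1)$. For a function $h$ on $\mathbb R^d$ define
$$Z(h)=\int h(G^Tu)\,\nu(du).$$

*Overlaps.* Let $u_0,u_1,u_2$ be independent with law $\nu$. The overlap $R=u_1^Tu_2$ is the mean of $m$ draws without replacement from $n$ balanced signs. The inequality of Serfling (1974) bounds each of its tails by $\exp\{-n^2r^2/(2n+4)\}$. Together with the finite population central limit theorem, applied conditionally on $u_0,u_1$, this gives
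$$\mathsf P(|R|\ge r)\le2e^{-(n-2)r^2/2},\qquad \sqrt n\,(u_0^Tu_1,u_0^Tu_2,u_1^Tu_2)\Rightarrow N(0,I_3).\tag{A.2}$$
Both statements also hold for the uniform distribution $\sigma$ on the unit sphere of $\mathbf 1^\perp$. Lemmas B.3 and B.4 use only (A.2), so they apply to $\sigma$ as well.

*Change of level.* Differentiating (2.2) gives $0\le dV/dL\le4(1+a_1)$. So if $V=O(n)$, multiplying $\alpha\to0$ by a fixed $t>0$ changes $V$ by $O(\sqrt n)$. The changes in $a_1^2$ and $n\gamma_n$ are no larger. In particular, Assumption 2.1 for $\alpha_n$ implies it for $t\alpha_n$, with the same limits.

*The null tail.* Let $\alpha\to0$, so that $V\to\infty$. Let $\bar F(s)=\mathsf P(S>s)$, and let $\tilde g$ be the density of $S$ under $\tilde{\mathsf P}$. By (A.1),
$$\bar F(s)=\alpha\int_s^\infty e^{-r/2}\tilde g(r)\,dr.$$
Lemma B.1(i) yields
$$\bar F(s)\asymp-\bar F'(s)\asymp\alpha V^{-1/2}e^{-s/2},\qquad|s|\le\sqrt V/3.\tag{A.3}$$
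For fixed $t>0$, define $s(t)$ by $\bar F(s(t))=t\alpha$. Then
$$s(t)=-\log V+O(1),\qquad \bar F(s(1)-r)\le C\alpha e^r\quad(r\ge0).\tag{A.4}$$
The last bound follows from (A.3) for $r\le\sqrt V/4$, and from $\bar F(s)\le\alpha e^{-s/2}$ for larger $r$.

Suppose $r_n\to r$, and either $r=0$ or $a_1^2/V\to0$. Then
$$\bar F(s+r_n)/\bar F(s)\to e^{-r/2}\quad\text{uniformly for }|s|\le C\log V.\tag{A.5}$$
For $r=0$ this follows from (A.3). In the other case, the central limit theorem and Lemma B.1(ii) show that the density of $S/\sqrt V$ under $\tilde{\mathsf P}$ converges uniformly to that of $N(0,2)$, which gives (A.5).

The normalized tail indicator is
$$f_t=\frac{\mathbf 1\{S>s(t)\}}{t\alpha}=\ell\,\omega(S),\qquad\text{where }\omega(s)=t^{-1}e^{-s/2}\mathbf 1\{s>s(t)\}.$$
By (A.4), every subsequence has a further subsequence along which $f_t$ is admissible in the sense of Appendix B.

*Critical values.* Put $\Delta=\theta\operatorname{tr}\hat\Gamma-\sum x_k$. The chi-square moment generating function gives $\mathsf Ee^{\pm\Delta}\le e^{2V/(n-1)}$ for $n\ge6$. By (2.1),
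$$\hat P_j=\nu\Big\{S_u\ge S_0-j\,\frac{S_0+n\gamma_n-\Delta}{n-1}\Big\}.\tag{A.6}$$
Hence $\hat P_j\le\alpha$ if and only if $S_0>\hat s_j$, where
$$\hat s_0=\inf\{s:\nu(S_u>s)\le\alpha\},\qquad\hat s_1=\hat s_0+\frac{\hat s_0+n\gamma_n-\Delta}{n-2}.\tag{A.7}$$
These are independent of $S_0$. With $W_j=\bar F(\hat s_j)/\alpha$, we obtain
$$\pi_j(\alpha)/\alpha=\mathsf EW_j,\qquad\{W_0\ge t\}=\{tZ(f_t)\le1\}.\tag{A.8}$$

**A.2. Proof of Theorem 2.2.** It suffices to prove the limits along a further subsequence of any subsequence.

*The case $\beta<1$.* By Lemmas B.3 and B.4, we may assume that $Z(f_t)\Rightarrow Z$ for every $t$, where $Z>0$ does not depend on $t$ and $\mathsf EZ^{-1}=\Lambda(\beta)$. When $\beta=0$, we have $Z=1$. By (A.8), $W_0\Rightarrow1/Z$.

It follows that $\hat s_0=s(1)+O_{\mathsf P}(1)$ and $\hat s_1=\hat s_0+\gamma+o_{\mathsf P}(1)$. If $\gamma>0$, then $V\asymp n$ and $a_1^2/V\to0$. So (A.5) applies for every $\gamma$, and $W_1\Rightarrow e^{-\gamma/2}/Z$.

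By (A.4), $W_j\le C\exp\{(s(1)-\hat s_j)_+\}$. By (A.7),
$$(s(1)-\hat s_1)_+\le2(s(1)-\hat s_0)_++\frac{|s(1)|+|\Delta|}{n-2}.$$
Lemma B.5 now shows that $W_0$ and $W_1$ are bounded in $L^2$. Their means therefore converge, which proves (2.4).

*A lower bound for every $\beta>0$.* Fix $0<\beta'<\min(\beta,1)$. Since $a_1^2/n\to0$, there are index sets $J$ with $n^{-1}\sum_{k\in J}a_k^2\to\beta'$. Let $G_J,\ell_J,S_J$ be formed from the coordinates in $J$. Then
$$\mathsf E\{Z(f_t)\mid G_J\}=Z\big(\ell_J\,\omega_J(S_J)\big),\qquad\omega_J(s)=\tilde{\mathsf E}\,\omega(s+S-S_J).$$
Averaging preserves $\int\omega$ and does not increase $\sup\omega$. Thus $\ell_J\omega_J(S_J)$ is admissible of type I for $(a_k)_{k\in J}$.

Take a subsequence along which $Z(\ell_J)\Rightarrow Z'$. Jensen's inequality and Lemmas B.3 and B.4 give
$$\liminf\mathsf E\{1-tZ(f_t)\}_+\ge\mathsf E(1-tZ')_+,\qquad\int_0^\infty\mathsf E(1-tZ')_+\,dt=\frac{\Lambda(\beta')}2.\tag{A.9}$$
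The same argument applies with $\sigma$ in place of $\nu$.

*The case $\beta\ge1$.* By (A.8), $\mathsf P(W_0\ge t)\ge\mathsf E\{1-tZ(f_t)\}_+$. On the event $\{W_0\ge t\}$ we have $\hat s_1\le s(t)+\gamma+o_{\mathsf P}(1)$. Hence, by (A.5),
$$\mathsf P(W_1\ge te^{-\gamma/2}/2)\ge\mathsf P(W_0\ge t)-o(1).$$
Fatou's lemma and (A.9) yield $\liminf\mathsf EW_j\ge e^{-\gamma/2}\Lambda(\beta')/4$. Let $\beta'\uparrow1$. □

**A.3. Proof of Theorem 2.1.** *Sufficiency.* Take any levels $\alpha_n'\ge\alpha_n$. Along a subsequence on which $\alpha_n'\to0$, apply Theorem 2.2 with $\beta=0$. For levels bounded away from zero, it is enough to show that $\hat P_j$ converges weakly to the uniform law.

Let $\hat H(q)=\nu\{Q(u)\ge q\}$. By (B.1), $\operatorname{Var}\hat H(q)\le\mathsf ER^2\to0$ uniformly in $q$. Monotonicity, on a finite grid of quantiles of $H$, gives $\sup_q|\hat H(q)-H(q)|\to0$ in probability. Now
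$$\hat P_j=\hat H\{Q_0-jT_n/(n-1)\},\qquad T_n=O_{\mathsf P}(|\Gamma|_F).$$
By Lemma F.2 of Han and Wu (2020), $Q_0/|\Gamma|_F$ lies in any interval of length $\varepsilon$ with probability at most $C\sqrt\varepsilon$. Thus $\hat P_j=H(Q_0)+o_{\mathsf P}(1)$, as required.

*Necessity.* Suppose that uniform accuracy holds, but $\beta_n(\alpha_n)\ge2\beta$ along a subsequence, where $0<\beta<1$. Choose $\alpha$ with $\beta_n(\alpha)=\beta$. Then $\alpha\to0$ by (2.3), and $\alpha_n/\alpha\to0$ by the bound on changes of level. Therefore
$$\pi_j(t\alpha)/\alpha\to t\quad\text{for every }t>0.\tag{A.10}$$
We may assume that $a_1^2/n$ and $\gamma_n$, evaluated at $\alpha$, converge. There are three cases.

*Case 1: $a_1^2/n\to0$.* The limits in (2.4) exceed one, contradicting (A.10).

*Case 2: $\gamma_n\to\gamma>0$.* Replace $\theta$ by $\theta/2$. This raises the level and gives coefficients with $x_k/2\le a_k'\le\min(1,a_k)$. Also
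$$n\gamma_n=\sum a_kx_k\le\Big(V\sum x_k^2\Big)^{1/2},$$
so the new index lies in $[\gamma_n^2/(4\beta),\beta]$. Assumption 2.1 holds at the new level along a subsequence, with a positive limiting index. Theorem 2.2 again contradicts uniform accuracy.

*Case 3: $\gamma_n\to0$ and $a_1\ge c\sqrt n$.* Fix $0<w<1$. By (A.10) and bounded convergence,
$$\alpha^{-2}\mathsf E(w\alpha-\hat P_j)_+=\int_0^w\frac{\pi_j(t\alpha)}\alpha\,dt\to\frac{w^2}2.$$
Fix $t,\varepsilon>0$ and condition on $S_0=s(t)$. The shift in (A.6) is $o_{\mathsf P}(1)$. So by (A.3), with probability tending to one,
$$\hat P_j/\alpha\le(1+\varepsilon)tZ(f_{(1+\varepsilon)t}).$$
Since $\bar F(S_0)$ is uniform, integrating over $t$ and letting $\varepsilon\downarrow0$ gives
$$\limsup\int_0^1\mathsf E\{w-tZ(f_t)\}_+\,dt\le\frac{w^2}2.\tag{A.11}$$

We show that (A.11), for all $w\in(0,1)$, is impossible when $a_1\ge c\sqrt n$. The process $tZ(f_t)$ is nondecreasing and has mean $t$. By Jensen's inequality, the integral over $(0,w)$ is already at least $w^2/2$. The integral over $(w,1)$ is at least $(1-w)\mathsf E\{w-Z(f_1)\}_+$, which must therefore tend to zero. As $\mathsf EZ(f_1)=1$, we conclude that
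$$\mathsf E|Z(f_1)-1|\to0.\tag{A.12}$$

Let $\mathcal E=\{\sum_iG_{i1}^2>n\}$. Then $\mathsf P(\mathcal E)\to1/2$, and
$$\mathsf E\{Z(f_1)\mathbf 1_{\mathcal E}\}=\mathsf E\big[f_1(y)\mathbf 1\{y_1^2+\chi_{n-1}^2>n\}\big],$$
where the chi-square variable is independent of $y$. By Lemma B.2(i), for a large fixed $K$ the density $f_1$ gives mass at least $1/2$ to $\{y_1^2\ge a_1/K\}$. Since $a_1\ge c\sqrt n$, the right side has lower limit greater than $1/2$. This contradicts (A.12). □

**A.4. Proof of Proposition 2.1.** Here $a_k\to a=(\beta/c_0)^{1/2}$. Under the law with density $Z(\ell)$, the columns of $G$ are i.i.d. $N(0,I_n+a_1uu^T)$ given $u$. Since $c_0a^2>1$, the largest eigenvalue of $GG^T/d$ converges to $(1+a)\{1+1/(c_0a)\}$ (Baik and Silverstein (2006)). This exceeds the null limit $(1+c_0^{-1/2})^2$.

By Gaussian concentration of the operator norm, there are $b,\delta>0$ such that
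$$\mathsf P(\|G\|\le b\sqrt n)\to1,\qquad\mathsf E\big[Z(\ell)\mathbf 1\{\|G\|\le b\sqrt n\}\big]\le e^{-2\delta n}$$
for large $n$. Thus $Z(\ell)\le e^{-\delta n}$ with probability tending to one.

By (A.1), $\nu(S_u>s)\le\alpha e^{-s/2}Z(\ell)$. Hence $\hat s_0\le-2\delta n$ and $\hat s_1\le-\delta n$ with probability tending to one. For small fixed $\varepsilon>0$, Cramér's theorem gives
$$\bar F(-\delta n)/\alpha\ge e^{\varepsilon n/2}\,\tilde{\mathsf P}(-2\varepsilon n<S<-\varepsilon n)\ge e^{(\varepsilon/2-C\varepsilon^2)n}$$
for large $n$. Now use (A.8). □

**A.5. Proof of Theorem 3.1.** The residuals are equivalent to $n-1$ i.i.d. $N(0,\Gamma)$ vectors. These form an exponential family whose natural parameter ranges over an open set. So $\hat\Gamma$ is complete and sufficient, also when $d\ge n$.

The estimator $H_\sigma(q)=\sigma\{Q(u)\ge q\}$ is unbiased and depends only on the eigenvalues of $\hat\Gamma$. Hence $\mathsf E\{\check H(q)\mid\hat\Gamma\}=H_\sigma(q)$ for each $q$. Let $Z_\sigma$ denote $Z$ with $\sigma$ in place of $\nu$. Since $Q_0$ is independent of the residuals, Jensen's inequality gives, for $0<w\le1$,
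$$\int_0^w\frac{\check\pi(t\alpha)}\alpha\,dt=\frac{\mathsf E\{w\alpha-\check H(Q_0)\}_+}{\alpha^2}\ge\int_0^{1/\alpha}\mathsf E\{w-tZ_\sigma(f_t)\}_+\,dt.\tag{A.13}$$

For (ii), take $w=1$. If $\beta>0$, the lower bound follows from (A.9) and Fatou's lemma. If $\beta=0$, it follows from $\mathsf EZ_\sigma(f_t)=1$ and Jensen's inequality. For $\hat P_0$ and $\beta<1$, Theorem 2.2 gives $\pi_0(t\alpha)/\alpha\to t\Lambda(\beta)$, and bounded convergence gives the stated limit. For $\beta\ge1$, the lower bound already gives it.

For (i), suppose the conclusion fails and choose $\alpha$ as in Section A.3. Then (A.10) holds for $\check\pi$, so $\check I(\alpha)\to1$. If $a_1^2/n\to0$ along a subsequence, this contradicts (ii). Otherwise $a_1\ge c\sqrt n$, and (A.13) gives (A.11) for $Z_\sigma$. The argument following (A.11) uses neither the form of $\nu$ nor the value of $\gamma_n$, so it gives the same contradiction. □

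## APPENDIX B: LEMMAS FOR THE RESAMPLED TAIL

**LEMMA B.1.** *Let $c_1\ge c_2\ge\dots\ge0$ be finitely many numbers with $\sum c_k^2=1$, and let $z_k$ be i.i.d. $N(0,1)$.*

*(i) The density $g$ of $\sum c_k(z_k^2-1)$ satisfies $g(s)\le C/(1+|s|)$ for $s\ge-1/2$, and $g(s)\ge1/C$ for $|s|\le1/2$. The constant is absolute.*

*(ii) If $c_1^2\le1/8$, then for any real $m_k$ the characteristic function of $\sum c_k(z_k+m_k)^2$ has modulus at most $(1+t^2/2)^{-2}$. In particular, the density is bounded by an absolute constant.*

PROOF. In (ii) the modulus is at most $\prod(1+4c_k^2t^2)^{-1/4}$. By concavity, $\log(1+4c_k^2t^2)\ge8c_k^2\log(1+t^2/2)$, which gives the bound.

For (i), a sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal (Yamazato (1978)). A mode larger than $9$ would make $[3,9]$ at least as likely as $[-3,3]$, contrary to Chebyshev's inequality. So $g(s)\le1/(s-9)$ for $s>9$.

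Next we bound $g$ on $[-1/2,\infty)$. Put $b^2=1-c_1^2$. If $b$ is below a small absolute constant, then $[-1,-0.8]$ is more likely than $[-0.8,-0.6]$, by weak convergence to $z_1^2-1$. The mode is then below $-0.6$, so $g\le10$ on $[-1/2,\infty)$. For larger $b$, either $c_2^2\ge b^2/8$ or part (ii) applies to the normalized sum over $k\ge2$. In the first case, the first two terms have density at most $1/(2\sqrt{c_1c_2})$. In both cases $g\le C$.

Finally, every sequence of such sums has a subsequence converging weakly to
$$\sum_{k\ge1}c_k^*(z_k^2-1)+\sqrt2\,c_0^*z_0,\qquad c_k^*\ge0,\quad\sum_{k\ge0}(c_k^*)^2=1.$$
The support of this limit contains $[-1,\infty)$. Hence the probabilities of $(-1,-1/2)$ and $(1/2,1)$ are uniformly bounded below. Unimodality gives the lower bound on $g$. □

In Lemmas B.2–B.4, the numbers $a_1\ge\dots\ge a_d>0$ are arbitrary subject to $V\to\infty$, and $\ell$ is defined by the first equality in (A.1). Call $f=\ell\,\omega(S)$ *admissible* if
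$$\omega\ge0,\qquad\tilde{\mathsf E}\omega(S)=1,\qquad\sup\omega+\int\omega\le C\sqrt V,$$
and one of the following holds:

- Type I: $a_1^2/V\to0$.
- Type II: $a_1^2\ge cV$, and $\omega$ vanishes on $(-\infty,-a_1/4)$.

For an even, square integrable $h$ and $0\le\rho\le1$, let $\Psi_h(\rho)=\mathsf Eh(y)h(y')$, where $y,y'$ are jointly Gaussian, standard, and have cross-covariance $\rho I_d$. Let $\mathcal T_\rho h(\xi)=\mathsf Eh(\sqrt\rho\,\xi+\sqrt{1-\rho}\,y)$. With norms taken under $N(0,I_d)$, the Hermite expansion gives
$$\Psi_h(\rho)=\|\mathcal T_\rho h\|_2^2=\sum_{i\ge0}b_i\rho^{2i}\quad\text{with }b_i\ge0,\qquad\mathsf EZ(h)^2=\mathsf E\Psi_h(|R|).\tag{B.1}$$

We truncate before taking second moments. Write $y=(y_1,y_-)$ and $\ell=\ell_1\ell_-$. For fixed $K\ge4$ and $\kappa\in(0,1)$, let $\tau=\tau_1\tau_2$, where
$$\tau_1=\mathbf 1\{K^{-1}\le z_1^2\le K\},\qquad\tau_2=\tilde{\mathsf E}(\chi\mid y_-),\qquad\chi=\mathbf 1\Big\{\sum_{k\ge2}a_kv_k^2\le\kappa n\Big\}.$$
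The function $\tau$ is even in every coordinate.

**LEMMA B.2.** *Let $f$ be admissible.*

*(i) For large $n$, $\mathsf Ef(1-\tau_1)\le CK^{-1/2}$.*

*Suppose also that $a_1^2/n\to0$ and $V/n\to\beta<\kappa<\kappa'<1$. Then:*

*(ii) $\limsup\mathsf E(f+\ell)(1-\tau)\le CK^{-1/2}$.*

*(iii) For large $n$ and all $\rho\in[0,1]$, $\Psi_{f\tau}(\rho)+\Psi_{\ell\tau}(\rho)\le C_*e^{\kappa'n\rho^2/2}$. The constant $C_*$ does not depend on $\kappa,\kappa'$. For type I it does not depend on $K$ either.*

PROOF. (i) For type I, Lemma B.1(ii) gives
$$\tilde{\mathsf E}\{\omega(S)\mid y_k\}\le C\quad\text{for every }k,\tag{B.2}$$
which is enough. For type II, the density of $a_1z_1^2$ on $(Ka_1,\infty)$ is at most $e^{-K/2}/a_1$. So the event $z_1^2>K$ contributes at most $Ce^{-K/2}$. When $z_1^2<1/K$, the weight $\omega(S)$ vanishes unless $\sum_{k\ge2}a_k(z_k^2-1)\ge a_1/2$. In that range this sum has density at most $C/a_1$, by Lemma B.1(i) and scaling. The contribution is thus at most $C\tilde{\mathsf P}(z_1^2<1/K)\le CK^{-1/2}$.

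(ii) Put $M_n=n/(1+a_1)^2\to\infty$. On $\{\tau_1=1\}$ the density of $a_1z_1^2$ is at most $\sqrt K/a_1$. Combining this with the bounds on $\omega$ gives
$$\tilde{\mathsf E}\{\tau_1\omega(S)\mid y_-\}\le\frac{C_K\sqrt V}{1+a_1}\le C_KM_n^{1/2}.\tag{B.3}$$
The variable $\sum a_kv_k^2$ is a chi-square combination with weights $a_k^2$. For small fixed $\delta>0$, the exponential Markov inequality gives
$$\tilde{\mathsf P}(\chi=0)\le\exp\Big\{-\frac\delta{2a_1^2}\Big(\kappa n-\frac V{1-\delta}\Big)\Big\}\le e^{-cM_n}.$$
Hence $\mathsf Ef\tau_1(1-\tau_2)\le C_KM_n^{1/2}e^{-cM_n}\to0$. With (i), this proves the bound for $f$. The bound for $\ell$ is immediate.

(iii) We have $\ell_-\tau_2=\mathsf E_v\,\chi\exp(v_-^Ty_--|v_-|^2/2)$. For an independent copy $v'$ of $v$, it follows that
$$\Psi_{\ell_-\tau_2}(\rho)=\mathsf E\,\chi\chi'e^{\rho v_-^Tv_-'}\le\mathsf E\,\chi\exp\Big(\frac{\rho^2}2\sum_{k\ge2}a_kv_k^2\Big)\le e^{\kappa n\rho^2/2}.$$

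For $\rho>1/2$, use $\ell_1\tau_1\le e^{Ka_1/2}$ and $\omega\le C\sqrt V$. The resulting extra factor $CVe^{Ka_1}$ is $e^{o(n)}$. So (iii) holds in this range with constant one, for large $n$.

For $\rho\le1/2$, the density of $(y_1,y_1')$ relative to the product of its marginals is at most $2e^{\rho|y_1y_1'|}$. By (B.3),
$$\Psi_{f\tau}(\rho)+\Psi_{\ell\tau}(\rho)\le\frac{C_KV}{(1+a_1)^2}\exp\{K(1+a_1)\rho+\kappa n\rho^2/2\}.\tag{B.4}$$
Put $\rho_0=M_n^{-1/4}/(1+a_1)$. If $\rho\ge\rho_0$, then
$$n\rho^2\ge M_n^{1/2},\qquad(1+a_1)\rho\le M_n^{-3/4}n\rho^2.$$
The prefactor in (B.4) is at most $C_KM_n$, so (iii) again holds with constant one. If $\rho\le\rho_0$ and $f$ is of type II, the prefactor is bounded and (B.4) gives (iii) directly.

It remains to treat type I with $\rho\le\rho_0$. Take standard Gaussian vectors $\xi,y$ with cross-covariance $\sqrt\rho\,I_d$, and extend $\tilde{\mathsf P}$ by weighting their joint law with $\ell(y)$. Then
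$$\mathcal T_\rho f(\xi)=\mathcal T_\rho\ell(\xi)\,\tilde{\mathsf E}\{\omega(S)\mid\xi\}.\tag{B.5}$$
Under $\tilde{\mathsf P}$ we have $\xi\sim N(0,I_d+\rho A)$, and
$$z_k=\tilde{\mathsf E}(z_k\mid\xi_k)+\sqrt{1-\epsilon_k}\,\zeta_k,\qquad\epsilon_k=\frac{\rho(1+a_k)}{1+\rho a_k}\le M_n^{-1/4},\tag{B.6}$$
where $\zeta$ is standard Gaussian and independent of $\xi$. By Lemma B.1(ii), the conditional density of $S$ given $\xi$ is at most $C/\sqrt V$. Hence $\mathcal T_\rho f\le C\mathcal T_\rho\ell$. Finally, for large $n$,
$$\|\mathcal T_\rho\ell\|_2^2=\prod_k(1-\rho^2a_k^2)^{-1/2}\le e^{\kappa n\rho^2/2}.\qquad\square$$

**LEMMA B.3.** *Let $f$ be admissible, $a_1^2/n\to0$ and $V/n\to\beta<1$. If $\beta=0$, then $\mathsf E|Z(f)-1|\to0$. If $\beta>0$, then $\mathsf E|Z(f)-Z(\ell)|\to0$.*

PROOF. Let $\beta=0$, take $\kappa<\kappa'\le1/2$, and write $\Psi=\Psi_{f\tau}$. If $\kappa'n\rho^2\le1$, then (B.1) gives
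$$\Psi(\rho)-\Psi(0)\le\kappa'n\rho^2\,\Psi\{(\kappa'n)^{-1/2}\}.$$
Together with Lemma B.2(iii), this shows that
$$\Psi(\rho)-\Psi(0)\le2C_*\kappa'n\rho^2e^{n\rho^2/4},\qquad0\le\rho\le1.$$
By (A.2) and (B.1), $\operatorname{Var}Z(f\tau)\le CC_*\kappa'$. Hence
$$\limsup\mathsf E|Z(f)-1|\le CK^{-1/2}+C(C_*\kappa')^{1/2}.$$
Let $\kappa'\to0$ and then $K\to\infty$.

Now let $\beta>0$, so that $f$ is of type I. Fix $M$ and consider $\rho\le M/\sqrt n$, which is eventually below $\rho_0$. By (B.6),
$$\tilde{\mathsf E}\Big\{S-\sum a_k(\zeta_k^2-1)\Big\}^2=4\sum a_k^2\epsilon_k=o(V).$$
Let $\phi_\xi$ and $\phi$ be the conditional and unconditional characteristic functions of $S/\sqrt V$ under $\tilde{\mathsf P}$. The display shows that $\tilde{\mathsf E}|\phi_\xi(t)-\phi(t)|\to0$ for each $t$, and Lemma B.1(ii) supplies an integrable majorant. By (B.5) and Fourier inversion,
$$\|\mathcal T_\rho(f-\ell)\|_1\le\frac{\int\omega}{2\pi\sqrt V}\int\tilde{\mathsf E}|\phi_\xi(t)-\phi(t)|\,dt\to0,$$
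uniformly in these $\rho$.

Put $h=(f-\ell)\tau$. Then $\|\mathcal T_\rho h\|_1\le CK^{-1/2}+o(1)$ and $|\mathcal T_\rho h|\le C\mathcal T_\rho\ell$. Moreover,
$$\|\mathcal T_\rho\ell\|_3^3=\prod_k(1+\rho a_k)^{-1}(1-2\rho a_k)^{-1/2}\le e^{C\rho^2V}\le C_M.$$
The Cauchy–Schwarz inequality gives
$$\Psi_h(\rho)\le\|\mathcal T_\rho h\|_1^{1/2}\|\mathcal T_\rho h\|_3^{3/2}\le C_MK^{-1/4}+o(1).$$
For larger $\rho$, use $\Psi_h\le2\Psi_{f\tau}+2\Psi_{\ell\tau}$. We obtain
$$\limsup\mathsf EZ(h)^2\le C_MK^{-1/4}+2C_*\limsup\mathsf E\big[e^{\kappa'nR^2/2}\mathbf 1\{\sqrt n|R|>M\}\big].$$
Here $C_*$ does not depend on $K$. Let $K\to\infty$ and then $M\to\infty$, using (A.2). Lemma B.2(ii) removes the truncation. □

**LEMMA B.4.** *Suppose $a_1^2/n\to0$ and $V/n\to\beta\in(0,1)$. Then $Z(\ell)$ is tight, and each weak limit point $Z$ satisfies $Z>0$ almost surely and $\mathsf EZ^{-1}=\Lambda(\beta)$.*

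PROOF. Tightness holds because $\mathsf EZ(\ell)=1$. Let $(u_i,v_i)$, $i=0,1,2$, be independent with law $\nu\otimes N(0,A)$, and independent of $G$. Put
$$e_i=\exp(u_i^TGv_i-|v_i|^2/2),\qquad D_{il}=(u_i^Tu_l)(v_i^Tv_l).$$
Let $\mathsf E_1$ denote integration over $(u_1,v_1)$. Then $Z(\ell)=\mathsf E_1e_1$, and this is the density of the law of $G+u_0v_0^T$ relative to that of $G$. Its value at $G+u_0v_0^T$ is $Z^*=\mathsf E_1(e_1e^{D_{01}})$. Thus, for bounded $\varphi$,
$$\mathsf E\varphi(Z^*)=\mathsf E\{Z(\ell)\varphi(Z(\ell))\}.\tag{B.7}$$
We show that $Z^*-\Lambda(\beta)Z(\ell)\to0$ in probability.

Since $\sum a_k^4=o(n^2)$, we have $v_i^TAv_l/n\to\beta\mathbf 1\{i=l\}$ in probability. Condition successively on $v_0$ and $v_1$, and use (A.2). It follows that $(D_{01},D_{02},D_{12})$ converges to three independent copies of $D=\sqrt\beta NN'$, with $N,N'$ independent standard normal. Note that $\mathsf Ee^D=\Lambda(\beta)$.

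Fix $\kappa\in(\beta,1)$ and let $\chi_i=\mathbf 1\{v_i^TAv_i\le\kappa n\}$, which tends to one in probability. Choose $q>1$ with $q^2\kappa<1$. For $i\ne l$ and large $n$,
$$\mathsf E\chi_ie^{qD_{il}}\le\mathsf Ee^{q^2\kappa nR^2/2}\le C.$$
So $\chi_ie^{D_{il}}$ is uniformly integrable.

Let $\varphi_M(s)=\min(e^s,M)$ and $\Lambda_M=\mathsf E\varphi_M(D)$. The mean of $e_1e_2$ over $G$ is $e^{D_{12}}$. Hence
$$\mathsf E\big[\mathsf E_1\chi_1e_1\{\varphi_M(D_{01})-\Lambda_M\}\big]^2=\mathsf E\Big[\chi_1\chi_2e^{D_{12}}\prod_{i=1,2}\{\varphi_M(D_{0i})-\Lambda_M\}\Big]\to0.$$
The two truncation errors,
$$\chi_0\{Z^*-\mathsf E_1\chi_1e_1\varphi_M(D_{01})\}\quad\text{and}\quad\Lambda(\beta)Z(\ell)-\Lambda_M\mathsf E_1\chi_1e_1,$$
are nonnegative, and each has mean tending to $\Lambda(\beta)-\Lambda_M$. Letting $M\to\infty$ proves the claim.

Apply (B.7) to continuous $\varphi$ of compact support on $[0,\infty)$. In the limit, the law of $\Lambda(\beta)Z$ equals $z\,\mathsf P(Z\in dz)$. This measure has no atom at zero. Integrating $1/z$ against it gives $\mathsf EZ^{-1}/\Lambda(\beta)=1$. □

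**LEMMA B.5.** *Under Assumption 2.1 with $\beta<1$, for every fixed $q>0$,*
$$\limsup\mathsf E\exp\{q(s(1)-\hat s_0)_+\}<\infty.$$

PROOF. By passing to subsequences, assume that $f=f_9$ is admissible. Fix $\beta<\kappa<\kappa'<1$, and fix $K$ so that $\mathsf Ef\tau\ge3/4$ for large $n$.

*Step 1: a further truncation.* Since $x_k^2y_k^4=a_k^2z_k^4$, we have
$$\mathsf E\Big(f\tau\sum x_k^2y_k^4\Big)\le CV.$$
For type I this follows from (B.2). For type II it follows from (B.3) and $\tau_1z_1^4\le K^2$. So for a large fixed $K'$, the function
$$h=f\tau\,\mathbf 1\Big\{\sum x_k^2y_k^4\le K'V\Big\}$$
has $\mathsf Eh\ge1/2$. Lemma B.2(iii) and (A.2) give $\mathsf EZ(h)^2\le C$. By the Paley–Zygmund inequality,
$$\mathsf P\{Z(h)\ge1/4\}\ge c.\tag{B.8}$$

*Step 2: gradients.* The function $G\mapsto S_u$ is convex. Let $\nabla_u$ be its gradient, and write $y=G^Tu$, $y'=G^Tu'$, $R=u^Tu'$ and $h_u=h(y)$. In the Frobenius inner product,
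$$\langle\nabla_u,\nabla_{u'}\rangle=4R\sum_kx_k^2y_ky_k'.$$
When $h_uh_{u'}>0$, the Cauchy–Schwarz inequality gives $\sum x_k^2(y_ky_k')^2\le K'V$.

Suppose $|R|\le1/2$, and condition on all $|y_k|$ and $|y_k'|$. This fixes $h_uh_{u'}$. The signs of the products $y_ky_k'$ are then independent, with means $\tanh\{R|y_ky_k'|/(1-R^2)\}$. Since $x_k\le1$, on $\{h_uh_{u'}>0\}$ the conditional mean of $|\sum x_k^2y_ky_k'|$ is at most
$$(K'V)^{1/2}+2|R|K'V.$$
For $|R|>1/2$, use instead the deterministic bound $(\sum x_k^2)^{1/2}(K'V)^{1/2}\le Cn$. In both cases,
$$\mathsf E\,h_uh_{u'}|\langle\nabla_u,\nabla_{u'}\rangle|\le C(1+nR^2)\Psi_{f\tau}(|R|).$$
The right side has bounded mean over $u,u'$. By (B.8) and Markov's inequality, there are a constant $C_1$ and a set $\mathcal G$ of matrices, with $\mathsf P(\mathcal G)\ge c/2$, on which
$$Z(h)\ge\frac14,\qquad\iint h_uh_{u'}|\langle\nabla_u,\nabla_{u'}\rangle|\,\nu(du)\nu(du')\le C_1^2.$$

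*Step 3: perturbation.* Take $G\in\mathcal G$ and $G'$ with $|G'-G|_F\le r$, where $r>0$. Let
$$U=\{u:\langle\nabla_u,G'-G\rangle<-8C_1r\}.$$
Then
$$8C_1r\int_Uh_u\,d\nu\le r\Big|\int_Uh_u\nabla_u\,d\nu\Big|_F\le C_1r.$$
Thus $\int_{U^c}h_u\,d\nu\ge1/8$. Since $h_u\le\mathbf 1\{S_u>s(9)\}/(9\alpha)$, the set of $u\notin U$ with $S_u(G)>s(9)$ has $\nu$-measure at least $9\alpha/8$. By convexity, each such $u$ has $S_u(G')>s(9)-8C_1r$. Hence
$$\hat s_0(G')\ge s(9)-8C_1r.$$
With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality gives
$$\mathsf P\{\hat s_0<s(9)-8C_1r\}\le1-\Phi\{\Phi^{-1}(c/2)+r\}.$$
As $s(1)-s(9)=O(1)$ by (A.4), the lemma follows. □
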